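# A critical angle for the recovery of two materials on closed surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a distribution of two isotropic conductors on a closed manifold of dimension at least two can be recovered by minimising the $L_2$ distance to its state, without regularisation. The reference design is smooth and its state has no critical point on the interface. We treat two models. In the first, each material has its own constant source, and we assume that the state, restricted to the more strongly heated material, has no local maximum on the interface. In the second, only the conductivities differ, and we assume that the critical set is null and that each interface component separates the manifold. In both models, all minimising sequences converge to the reference design if and only if the angle between the normal line and the gradient in the poorer conductor never exceeds $\arccos\frac{|\beta_1-\beta_2|}{\beta_1+\beta_2}$. If the inequality is strict, the misplaced volume of any measurable design (weighted in the second model) is bounded by a multiple of the cube root of its cost. This exponent is optimal, and a convex problem recovers the design from noisy data at the same rate.

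## 1 Introduction

Methods based on the topological derivative [3, 19] lower a shape function by nucleating small inclusions. Gangl and Sturm [7] carried this approach over to closed surfaces and tested it on a reconstruction problem. They computed the temperature on a sphere whose continents are heated and highly conducting. Starting from a sphere without land, they then recovered the continents by lowering the $L_2$ misfit, with no perimeter penalty. Such an algorithm controls only the cost. Here we ask whether a small cost forces the design to be close to the true one.

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $n\ge2$. For measurable $\Omega\subset M$, let $u(\Omega)\in H^1(M)$ solve

$$\int_M \beta_\Omega\nabla u\cdot\nabla v+\gamma_\Omega uv=\int_M f_\Omega v\qquad\text{for all }v\in H^1(M).\tag{1.1}$$

The coefficients equal $\beta_1,\gamma_1,f_1$ in $\Omega$ and $\beta_2,\gamma_2,f_2$ elsewhere. The $\beta_i,\gamma_i$ are positive constants, and we number the materials so that $\beta_1>\beta_2$. We consider two models.

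- **(S)** The $f_i$ are constants and $f_1/\gamma_1>f_2/\gamma_2$.
- **(C)** $\gamma_1=\gamma_2$ and $f_1=f_2\in C^\infty(M)$.

Model (S) is that of [7]. The opposite inequality reduces to it by a change of sign, and in the case of equality every design has the same constant state. Model (C) is the classical identification of a conductivity.

Fix a reference design $\Omega^*$, put $u_*=u(\Omega^*)$, and consider

$$\min_\Omega\ \mathcal J(\Omega):=\int_M|u(\Omega)-u_*|^2 .\tag{1.2}$$

We call (1.2) *well posed* if $\mathcal J(\Omega_k)\to0$ implies $|\Omega_k\triangle\Omega^*|\to0$.

The obstacle is homogenisation. Minimising sequences of tracking problems can develop microstructure [15], and their limits are described by the relaxation theory of Raitums, Murat and Tartar [16, 17, 21]. The stability estimates of [1, 4] exclude microstructure in dimension $n\ge2$ by a priori assumptions on both coefficients being compared. Size estimates [2] allow arbitrary measurable inclusions, but the change of conductivity must have one sign. Uniqueness of unmixed optimal designs has been studied for energy functionals in symmetric geometries; see, for instance, [9]. We are not aware of a criterion for the well-posedness of (1.2).

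Our main result, Theorem 3.2, gives such a criterion for smooth designs satisfying the conditions of Definition 3.1. Let $\varphi$ be the angle between the normal line of $\partial\Omega^*$ and the trace of $\nabla u_*$ from the poorer conductor. Then (1.2) is well posed exactly when

$$\varphi\le\varphi_c:=\arccos\frac{\beta_1-\beta_2}{\beta_1+\beta_2}\qquad\text{on }\partial\Omega^*.\tag{1.3}$$

If (1.3) fails at one point, a composite material has exactly the state $u_*$. If it holds strictly, then in model (S)

$$|\Omega\triangle\Omega^*|\le C\,\mathcal J(\Omega)^{1/3}\qquad\text{for every measurable }\Omega\subset M,$$

and a weighted version holds in model (C). In this case the design can also be recovered, at the same rate, by a convex problem. Unlike the convex methods of [10, 11], that problem uses no derivative of the data.

Several ingredients are borrowed. The description of the fluxes of a composite by a ball is from [16, 17, 21]; we include a proof on manifolds. The use of thin inclusions goes back to Lurie, and our energy multiplier is a variable-coefficient form of the translation method; see [6] for both. Our adjoint function plays the role of a source condition [5]. The counterexample was suggested by Sullivan's duality between cycles and transverse forms for cone fields [20].

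**Structure of the paper.** Section 2 introduces the convex problem and gives a dual formula for the worst limiting error, valid for every measurable reference design. Section 3 proves the angle criterion. Section 4 applies it to a poorly conducting sea and to small elliptic islands.

### Notation and definitions

Gradients, divergences and integrals are Riemannian, and integrals without a domain are over $M$. We write $\|\cdot\|$ for the norm of $L_2(M)$ and $H^{-1}$ for the dual of $H^1=H^1(M)$. For tangent vectors $A,B$ at one point,

$$\mathbb B[A,B]=\{z:(z-A)\cdot(z-B)\le0\}$$

is the closed ball with diameter $[A,B]$. Unless stated otherwise, constants depend only on $M$, the material data and $\Omega^*$.

## 2 Preliminaries for composites on surfaces

In this section $\Omega^*$ is any measurable set, unless it is said to be smooth.

### 2.1 The reference design

Put $\delta=\beta_1-\beta_2$, $\kappa=\beta_1/\beta_2$ and

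$$\sigma=2\chi_{\Omega^*}-1,\quad a=\beta_{\Omega^*},\quad b=a-\sigma\delta,\quad E=\nabla u_*,\quad c=(f_1-\gamma_1u_*)+(\gamma_2u_*-f_2).$$

Thus $a$ is the true conductivity at a point and $b$ is the other one.

Testing (1.1) with truncations gives $|u(\Omega)|\le R:=\max_i\|f_i\|_\infty/\gamma_i$. In model (S) it also gives $f_2/\gamma_2\le u(\Omega)\le f_1/\gamma_1$, whence

$$0\le f_1-\gamma_1u_*\le c,\qquad \inf c>0 .\tag{2.1}$$

In model (C) we have $c=0$.

We call $\Omega^*$ *smooth* if it is the interior of a smooth compact $n$-dimensional submanifold with nonempty boundary $\Gamma$. Let $\nu$ be the outer normal and $d$ the signed distance to $\Gamma$, positive outside. By regularity for transmission problems [14, Ch. 4], $u_*$ is Lipschitz on $M$ and smooth up to $\Gamma$ from either side. The outer and inner traces $E^+$ and $E^-$ have the same tangential part $\nabla_\Gamma u_*$, and

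$$E^+\cdot\nu=\kappa\,E^-\cdot\nu .\tag{2.2}$$

### 2.2 A convex problem

A *composite* is a triple $X=(\theta,u,Z)$ consisting of a measurable function $\theta:M\to[0,1]$, a function $u\in H^1$ and an $L_2$ vector field $Z$. A set $\Omega$ defines the composite $X_\Omega=(\chi_\Omega,u(\Omega),\chi_\Omega\nabla u(\Omega))$.

Let the data $u_d$ be measurable with $|u_d|\le R$. This is no restriction, because truncation at $\pm R$ does not increase $\|u_d-u_*\|$. Define

$$j=\beta_2\nabla u+\delta Z,\qquad Q=\beta_1\frac{|Z|^2}{\theta}+\beta_2\frac{|\nabla u-Z|^2}{1-\theta},\qquad g=f_\theta-\gamma_\theta u_d .$$

Here $f_\theta=\theta f_1+(1-\theta)f_2$, and similarly for $\gamma_\theta$. A quotient $|Y|^2/0$ means $0$ if $Y=0$ and $+\infty$ otherwise.

**Definition 2.1.** Let $\mathcal F(X)$ be the least $t\in[0,\infty]$ such that $\|u-u_d\|\le t$ and

$$\Big|\int j\cdot\nabla v-gv\Big|\le t\|v\|_{H^1}\qquad\text{for all }v\in H^1,\tag{2.3}$$

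$$\int \Lambda Q+u_d\,(j\cdot\nabla\Lambda-g\Lambda)\le t\|\Lambda\|_{H^1}\qquad\text{for all Lipschitz }\Lambda\ge0 .\tag{2.4}$$

**Lemma 2.2.** The functional $\mathcal F$ is convex and attains its minimum. If $u_d=u(\Omega)$, then $\mathcal F(X_\Omega)=0$. If $\Omega^*$ is smooth, then $\mathcal F(X_{\Omega^*})\le C\|u_d-u_*\|$.

*Proof.* The quantities $j$ and $g$ are affine in $X$, and $Q$ is a nonnegative, convex, lower semicontinuous function of $(\theta,\nabla u,Z)$. Hence $\mathcal F$ is convex and weakly lower semicontinuous. It is finite at $(0,0,0)$, and (2.4) with $\Lambda=1$ shows that its sublevel sets are bounded. So a minimiser exists.

Testing (1.1) with $\Lambda u(\Omega)$ gives the second claim. The third follows from the second by replacing the data $u_*$ with $u_d$, since $E$, $u_*$ and $u_d$ are bounded. ∎

We now compare a composite with $\mathcal F(X)<\infty$ to the reference design. Let $s=|\theta-\chi_{\Omega^*}|$ be the fraction of wrong material, so that $\theta=\chi_{\Omega^*}-\sigma s$. The mean gradients in the two materials are $Z/\theta$ and $(\nabla u-Z)/(1-\theta)$. Denote by $z$ the one in the wrong material and by $z'$ the other. Where a material is absent, give its mean gradient the value $E$. Then

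$$\nabla u=sz+(1-s)z',\qquad j=sbz+(1-s)az',\qquad Q=sb|z|^2+(1-s)a|z'|^2 .$$

With $w=u-u_*$ we obtain

$$D:=j-aE=a\nabla w-\sigma\delta sz,\tag{2.5}$$

$$W:=Q-j\cdot E-aE\cdot\nabla w=s\,(bz-aE)\cdot(z-E)+(1-s)\,a|z'-E|^2.\tag{2.6}$$

### 2.3 Limits of minimising sequences

For $s\in[0,1]$ put $b_s=(1-s)b+sa$ and $\mathcal B_s=\mathbb B[E,(a/b_s)E]$.

**Definition 2.3.** A *ghost* is a measurable pair $(s,z)$ with $0\le s\le1$ and $z\in\mathcal B_s$ a.e., such that

$$\int\sigma s\,(cv-\delta z\cdot\nabla v)=0\qquad\text{for all }v\in H^1.\tag{2.7}$$

It is *trivial* if $s=0$ a.e. The values of $z$ on $\{s=0\}$ are disregarded.

**Lemma 2.4.** Let $u_d=u_*$. The zeros of $\mathcal F$ are the composites for which $u=u_*$ and $(s,z)$ is a ghost. Every ghost arises in this way, and the trivial ghost corresponds to $X_{\Omega^*}$.

*Proof.* A zero has $w=0$. Since $\theta-\chi_{\Omega^*}=-\sigma s$, condition (2.3) with $t=0$ is then (2.7), by (2.5) and the equation for $u_*$. Taking $v=\Lambda u_*$ in (2.3) turns (2.4) into $W\le0$.

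Where $0<s<1$, we eliminate $z'$ by means of $sz+(1-s)z'=E$ and find

$$W=\frac{s\,b_s}{1-s}\,(z-E)\cdot\Big(z-\frac a{b_s}E\Big).$$

So $W\le0$ means $z\in\mathcal B_s$. Where $s\in\{0,1\}$, we have $z=E$ and $W=0$. Conversely, a ghost satisfies $|z|\le\kappa|E|$, so it defines a composite with $u=u_*$. ∎

**Lemma 2.5.** A function $s$ is the weak* limit of $\chi_{\Omega_k\triangle\Omega^*}$ along a minimising sequence of (1.2) if and only if $(s,z)$ is a ghost for some $z$. The sets $\Omega_k$ can be chosen smooth.

*Proof.* Let $\mathcal J(\Omega_k)\to0$. A subsequence of $X_{\Omega_k}$ converges weakly to a composite $X=(\theta,u_*,Z)$. Each $X_{\Omega_k}$ satisfies (2.3) and (2.4) with $t=0$ and data $u(\Omega_k)$. These data are uniformly bounded and converge to $u_*$ in $L_2$. By lower semicontinuity, $X$ is a zero of $\mathcal F$ for the data $u_*$. Moreover, $\chi_{\Omega_k\triangle\Omega^*}=\sigma(\chi_{\Omega^*}-\chi_{\Omega_k})$ converges weakly* to $|\theta-\chi_{\Omega^*}|$. Lemma 2.4 gives one implication.

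For the converse we use the following fact. Let $U\subset M$ be open, and let $\phi$ be smooth and without critical points near $\overline U$. Let $Y$ be bounded and 1-periodic with mean zero, and let $V\in L_2(U)$ satisfy $V\cdot\nabla\phi=0$. Then

$$\operatorname{div}\big(\chi_U\,Y(k\phi)\,V\big)\to0\quad\text{in }H^{-1}\text{ as }k\to\infty.\tag{2.8}$$

Indeed, by density we may assume that $V$ is smooth with compact support in $U$. The divergence then equals $Y(k\phi)\operatorname{div}V$, which tends to zero weakly in $L_2$.

Let $\mathcal C$ be the closure of the set of triples $(\chi_\Omega,v,\operatorname{div}(\beta_\Omega\nabla v))$, with $\Omega$ measurable and $v\in H^1$. The closure is taken in the metrisable topology weak* $\times\,L_2\times H^{-1}$. Let $\overline\beta$ and $\underline\beta$ be the arithmetic and harmonic means of $\beta_1,\beta_2$ with weights $\theta,1-\theta$. We claim that

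$$j\in\mathbb B[\underline\beta E,\overline\beta E]\ \text{ a.e.}\quad\Longrightarrow\quad(\theta,u_*,\operatorname{div}j)\in\mathcal C.\tag{2.9}$$

Suppose first that $j$ lies on the boundary of this ball. Since $n\ge2$, there is a measurable unit field $\xi$ with

$$j=\underline\beta\,(E\cdot\xi)\xi+\overline\beta E_\perp,\qquad E_\perp=E-(E\cdot\xi)\xi .$$

Approximating $(\theta,\xi)$ in measure, we may assume that $M$ is, up to a null set, a finite disjoint union of open cells $U$ on which $\theta$ is constant and $\xi=\nabla\phi/|\nabla\phi|$.

On a cell let $\chi_{\Omega_k}=\chi(k\phi)$, where $\chi$ is the 1-periodic indicator of $(0,\theta)$. Put $v_k=u_*+k^{-1}\psi_kY(k\phi)$, where $Y$ is periodic with $Y'=\underline\beta/(\beta_2+\delta\chi)-1$. The functions $\psi_k\in C_c^\infty(U)$ are chosen to converge in $L_2$ to $E\cdot\xi/|\nabla\phi|$, with $\|\nabla\psi_k\|=o(k)$. Then

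$$\beta_{\Omega_k}\nabla v_k=j+(\beta_{\Omega_k}-\overline\beta)E_\perp+o(1)\quad\text{in }L_2,$$

and (2.8) gives (2.9).

For general $j$, work on cells contained in charts. The line through $j$ in the direction $\partial_2$ meets the boundary of the ball in points $j_0,j_1$, and $j=j_0+t(j_1-j_0)$ with $0\le t\le1$. By approximation we may take $t$ constant on each cell. Replace $t$ by the periodic indicator of $(0,t)$ evaluated at $kx_1$. The resulting fields lie on the boundary of the ball, and by (2.8) their divergences tend to $\operatorname{div}j$. This proves (2.9).

The flux $j=aE+s(b-a)z$ of a ghost lies in $\mathbb B[\underline\beta E,\overline\beta E]$ and satisfies $-\operatorname{div}j=f_\theta-\gamma_\theta u_*$. For the approximating pairs $(\Omega_k,v_k)$ given by (2.9), we therefore have

$$-\operatorname{div}(\beta_{\Omega_k}\nabla v_k)+\gamma_{\Omega_k}v_k-f_{\Omega_k}\to0\quad\text{in }H^{-1}.$$

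Coercivity gives $\|u(\Omega_k)-v_k\|_{H^1}\to0$, so $\mathcal J(\Omega_k)\to0$. Finally, smooth sets are dense and $\mathcal J$ is continuous for convergence in measure. ∎

For $p\in C^\infty(M)$ and $s\in[0,1]$ define

$$\mathcal T_sp=\min_{z\in\mathcal B_s}\sigma\,(cp-\delta z\cdot\nabla p).$$

**Corollary 2.6.** For every measurable $\Omega^*$,

$$\sup_{\mathcal J(\Omega_k)\to0}\ \limsup_{k\to\infty}|\Omega_k\triangle\Omega^*|=\max_{\text{ghosts}}\int s=\inf_{p\in C^\infty(M)}\int\max_{0\le s\le1}s\,(1-\mathcal T_sp).$$

*Proof.* The first equality follows from Lemma 2.5. The pairs $(s,sz)$ with $z\in\mathcal B_s$ form a convex, weakly compact subset $\mathcal K$ of $L_2\times L_2$, because the constraint is $Q\le j\cdot E$. The middle expression equals

$$\max_{\mathcal K}\ \inf_p\int s-\sigma s\,(cp-\delta z\cdot\nabla p).$$

Exchange the maximum and the infimum by the minimax theorem [18], and maximise pointwise. ∎

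**Remark 2.7.** For an $L_2$ cost with adjoint state $p$, the topological derivative of [7] can be written as $\sigma(cp-\delta z_\omega\cdot\nabla p)$. Here $z_\omega$ is $E$ plus the mean, over the inclusion $\omega$, of the gradient of the corrector. Testing the corrector equation with its own solution shows that $z_\omega\in\mathcal B_0$, and flat ellipsoids approach every boundary point of this ball. Thus $\mathcal T_0p$ is the infimum of the topological derivative over all inclusion shapes. The proofs below do not use this interpretation.

## 3 Derivation of the critical angle

**Definition 3.1.** A smooth design $\Omega^*$ is *regular* if $E^+\ne0$ on $\Gamma$ and the following holds.

- In model (S): $E^+\cdot\nu<0$ at every local maximum point of $u_*|_\Gamma$. Equivalently, the restriction of $u_*$ to $\overline{\Omega^*}$ has no local maximum on $\Gamma$.
- In model (C): $E\ne0$ a.e., and every component of $\Gamma$ separates $M$. The separation is automatic on a sphere.

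On $\Gamma$ define $\varphi\in[0,\pi/2]$ by $\cos\varphi=|E^+\cdot\nu|/|E^+|$. Condition (1.3) then reads

$$\delta\,|\nabla_\Gamma u_*|\le2\sqrt{\beta_1\beta_2}\,|E^+\cdot\nu|\qquad\text{on }\Gamma.\tag{3.1}$$

We measure design errors by $d\mu=(c^2+|E|^2)\,dx$. In model (S), $\mu$ is comparable to the volume. In model (C), it is the volume weighted by $|\nabla u_*|^2$.

**Theorem 3.2.** Let $\Omega^*$ be regular, in model (S) or (C). The following are equivalent.

(a) Problem (1.2) is well posed.

(b) For $u_d=u_*$, the only minimiser of $\mathcal F$ is $X_{\Omega^*}$.

(c) There is a constant $C$ with $\mu(\Omega\triangle\Omega^*)\le C\mathcal J(\Omega)^{1/5}$ for all measurable $\Omega$.

(d) $\varphi\le\varphi_c$ on $\Gamma$.

Suppose that $\varphi<\varphi_c$ on $\Gamma$. Then

$$\mu(\Omega\triangle\Omega^*)\le C\mathcal J(\Omega)^{1/3}\qquad\text{for all measurable }\Omega.\tag{3.2}$$

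Moreover, for all data with $|u_d|\le R$, every minimiser $(\theta,u,Z)$ of $\mathcal F$ satisfies

$$\mu\big(\{\theta>\tfrac12\}\triangle\Omega^*\big)\le C\|u_d-u_*\|^{2/3}.\tag{3.3}$$

Neither the exponent in (3.2) nor the one in (3.3) can be increased.

In particular, a regular design gives an ill-posed problem as soon as the flux is tangent to the interface at one point.

### 3.1 Variation of the flux and the energy

For a number $p$, a tangent vector $P$ and $\Lambda\ge0$, set

$$L(p,P,\Lambda)=\inf_z\big\{\sigma(cp-\delta z\cdot P)+\Lambda\,(bz-aE)\cdot(z-E)\big\}.$$

As an infimum of linear functions, $L$ is superadditive in $(p,P,\Lambda)$. For $\Lambda>0$, completing the square gives

$$L(p,P,\Lambda)=\sigma\Big(cp-\delta\,\frac{\beta_1+\beta_2}{2b}\,E\cdot P\Big)-\frac{\delta^2}{4b}\Big(\frac{|P|^2}{\Lambda}+\Lambda|E|^2\Big).\tag{3.4}$$

For data with $|u_d|\le R$ and a composite with $\mathcal F(X)<\infty$, write

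$$\eta=\mathcal F(X)+\|u_d-u_*\|,\qquad m=\int s\,d\mu .$$

**Lemma 3.3.** Let $\Omega^*$ be smooth. Let $p$ and $\Lambda>0$ be Lipschitz functions on $M$ with $\operatorname{div}(a\nabla p)\in L_2$. Then

$$\int s\,L(p,\nabla p,\Lambda)\le C\eta\Big(\|p\|_{H^1}+\|\operatorname{div}(a\nabla p)\|+\|\Lambda\|_{H^1}+(m+\eta)^{1/2}\|\nabla\Lambda\|_\infty\Big).$$

*Proof.* Put $e=u_d-u_*$ and $g_*=f_{\Omega^*}-\gamma_{\Omega^*}u_*$. Then $\|w\|\le\eta$ and $g-g_*=-\sigma sc-\gamma_\theta e$. Subtracting the equation for $u_*$ from (2.3) yields

$$\Big|\int D\cdot\nabla v+\sigma scv\Big|\le C\eta\|v\|_{H^1}.\tag{3.5}$$

Combining (2.4) with (2.3) for $v=\Lambda u_*$ gives

$$\int\Lambda(Q-j\cdot E)\le\int e\,(g\Lambda-j\cdot\nabla\Lambda)+C\eta\|\Lambda\|_{H^1}.$$

The equation for $u_*$, tested with $\Lambda w$, gives

$$\Big|\int\Lambda\,aE\cdot\nabla w\Big|=\Big|\int w\,(g_*\Lambda-aE\cdot\nabla\Lambda)\Big|\le C\eta\|\Lambda\|_{H^1}.$$

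Since $j=aE+D$, and $E$ and $g$ are bounded, we conclude that

$$\int\Lambda W\le C\eta\|\Lambda\|_{H^1}+\eta\,\|D\|\,\|\nabla\Lambda\|_\infty .\tag{3.6}$$

To estimate $D$, write

$$\begin{aligned}D&=sb(z-E)+(1-s)a(z'-E)+s(b-a)E,\\ W&=sb|z-E|^2+(1-s)a|z'-E|^2+s(b-a)E\cdot(z-E).\end{aligned}$$

Young's inequality gives $|D|^2\le C_1W+C_2s|E|^2$. Hence (3.6) with $\Lambda=1$ implies $\|D\|^2\le C(m+\eta)$.

Finally, (2.5) and (2.6) give the pointwise inequality

$$s\,L(p,\nabla p,\Lambda)\le\sigma scp+D\cdot\nabla p-a\nabla w\cdot\nabla p+\Lambda W .$$

Integrate it, and use (3.5), (3.6) and $|\int a\nabla w\cdot\nabla p|\le\eta\|\operatorname{div}(a\nabla p)\|$. ∎

### 3.2 Stability up to the critical angle

**Lemma 3.4.** Let $\Omega^*$ be regular. If $\varphi\le\varphi_c$ on $\Gamma$, then $m\le C\eta^{2/5}$. If $\varphi<\varphi_c$ on $\Gamma$, then $m\le C\eta^{2/3}$.

*Proof.* As $\varphi_c<\pi/2$, the function $E^+\cdot\nu$ has a constant sign $\epsilon_i\in\{\pm1\}$ on each component $\Gamma_i$ of $\Gamma$. In model (S) this sign is $-1$, by regularity at a maximum point of $u_*|_{\Gamma_i}$. Fix $r_0\in(0,1)$ such that $d$ is smooth and $E\cdot\nabla d\ne0$ on the closed outer collar $\{0\le d\le r_0\}$.

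*Step 1: a discontinuous adjoint function.* In model (S), let $p_0=\sigma$, and let $\Lambda_0>0$ be so small that

$$L(p_0,0,\Lambda_0)=c-\frac{\delta^2\Lambda_0}{4b}|E|^2\ge\frac c2 .$$

Put $G=-2$ on the collar.

In model (C), let $H_i$ be the indicator of the component of $M\setminus\Gamma_i$ into which $\epsilon_i\nu$ points. Fix $K>2R$, and let $p_0=-\sigma u_*+K\sum_iH_i$ and $\Lambda_0=1$. By (3.4),

$$L(p_0,\nabla p_0,1)=\frac{\delta\beta_2}{b}|E|^2\qquad\text{off }\Gamma.$$

Put $G=2u_*+K\epsilon_i$ on the collar of $\Gamma_i$.

In both models there is $k_0>0$ with

$$L(p_0,\nabla p_0,\Lambda_0)\ge k_0(c^2+|E|^2)\qquad\text{off }\Gamma .$$

Also, $G|_\Gamma$ is the jump of $p_0$, and $G\,E\cdot\nabla d>0$ on the closed collar.

*Step 2: removal of the jump.* Let $0<2\ell\le r\le r_0$. Define $\psi:[0,\infty)\to[0,1]$ by

$$\psi(0)=1,\qquad\psi'(t)=-\lambda\,\min(t/\ell,1)\,\frac{(r-t)_+}{r^2},$$

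where $\lambda\in[2,8]$ is determined by $\psi(r)=0$. Then

$$|\psi'|\le\frac8r,\qquad|\psi''|\le\frac C{r\ell},\qquad\|\psi''\|_{L_2(0,r)}\le\frac C{r\sqrt\ell},\qquad\psi\le r|\psi'|\ \text{ on }[\ell,r].$$

On $\{0<d<r\}$ put

$$p=p_0-\psi(d)\,G,\qquad\Lambda=\Lambda_0+\frac{|\psi'(d)\,G|}{|E|},$$

and put $p=p_0$, $\Lambda=\Lambda_0$ elsewhere. Since $\psi'(0)=0$, both functions are Lipschitz on $M$. The traces of $\nabla p$ on $\Gamma$ vanish in model (S) and equal $-E^\pm$ in model (C). So the normal component of $a\nabla p$ has no jump, and

$$\|p\|_{H^1}+\|\operatorname{div}(a\nabla p)\|+\|\Lambda\|_{H^1}\le\frac C{r\sqrt\ell},\qquad\|\nabla\Lambda\|_\infty\le\frac C{r\ell}.\tag{3.7}$$

In the collar we have $\sigma=-1$, $b=\beta_1$ and $\nabla p=(\nabla p_0-\psi\nabla G)+|\psi'|G\nabla d$. Superadditivity and (3.4) give

$$\begin{aligned}L(p,\nabla p,\Lambda)&\ge L\big(p_0-\psi G,\nabla p_0-\psi\nabla G,\Lambda_0\big)+L\big(0,|\psi'|G\nabla d,|\psi'G|/|E|\big)\\&\ge k_0(c^2+|E|^2)-C\psi+\frac\delta{2\beta_1}|\psi'G|\,A,\end{aligned}\tag{3.8}$$

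where

$$A=(\beta_1+\beta_2)|E\cdot\nabla d|-\delta|E| .$$

On $\Gamma$, the inequality $A\ge0$ is exactly $\varphi\le\varphi_c$.

*Step 3: choice of the scales.* If $\varphi<\varphi_c$ on $\Gamma$, then $A$ has a positive lower bound near $\Gamma$. Using $\psi\le r|\psi'|$, fix $r$ so small that the last two terms of (3.8) have a nonnegative sum for $d\ge\ell$. For $d<\ell$ their sum is at least $-C$.

If only $\varphi\le\varphi_c$ is known, take $r=2\ell$. Then $A\ge-C\ell$ on $\{0<d<r\}$, and the sum is again at least $-C$.

In either case $\int sL\ge k_0m-C_3\ell$. Lemma 3.3 and (3.7) yield

$$k_0m\le C_3\ell+\frac{C\eta}r\Big(\frac1{\sqrt\ell}+\frac{\sqrt{m+\eta}}\ell\Big).$$

Since $m\le\mu(M)$, the lemma is clear if $m\le\eta$. Otherwise take $\ell=\epsilon m$, with a fixed $\epsilon$ so small that $C_3\epsilon\le k_0/2$ and the restrictions on $\ell$ hold. This gives $r\,m^{3/2}\le C\eta$, which proves both estimates. ∎

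### 3.3 A ghost beyond the critical angle

**Lemma 3.5.** Let $\Omega^*$ be regular and suppose that $\varphi>\varphi_c$ somewhere on $\Gamma$. Then there is a nontrivial ghost.

*Proof. Step 1: choice of a point.* In model (C), take any $q\in\Gamma$ with $\varphi(q)>\varphi_c$. In model (S), let $I=\{x\in\Gamma:E^+\cdot\nu\ge0\}$. We claim that there is $q\in\Gamma$ with

$$\varphi(q)>\varphi_c,\qquad u_*(q)>\sup_Iu_* .\tag{3.9}$$

This is clear if $I$ is empty. Otherwise let $q_0$ maximise $u_*$ on the compact set $I$. If $E^+\cdot\nu>0$ at $q_0$, then $q_0$ is a local maximum point of $u_*|_\Gamma$, contrary to regularity. Hence $\varphi(q_0)=\pi/2$ and $\nabla_\Gamma u_*(q_0)\ne0$. Moving slightly along this tangential gradient gives (3.9).

Put $\tau=\nabla_\Gamma u_*(q)$, $N=E^+(q)\cdot\nu$ and $z_0=\frac{\beta_1+\beta_2}{2\beta_1}\tau$. By (2.2) and the failure of (3.1), at the point $q$ we have

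$$\begin{aligned}(z_0-E^+)\cdot(z_0-\kappa^{-1}E^+)&=\frac{N^2}\kappa-\frac{\delta^2|\tau|^2}{4\beta_1^2}<0,\\(\kappa z_0-E^-)\cdot(\kappa z_0-\kappa E^-)&=\frac{N^2}\kappa-\frac{\delta^2|\tau|^2}{4\beta_2^2}<0 .\end{aligned}\tag{3.10}$$

So the tangential vectors $z_0$ and $\kappa z_0$ are interior points of $\mathcal B_0$ on the outer and the inner side, respectively.

*Step 2: a thin vortex across the interface.* Choose coordinates centred at $q$ with $x_n=d$ and $\partial_1(q)=z_0$. Let $\rho\,dx$ be the volume element. For small $r>0$ put

$$U=\{|x_1|+|x_n|/r<r,\ \ |x_i|<r\text{ for }1<i<n\},\qquad\zeta=\partial_1-r\operatorname{sgn}(x_1x_n)\,\partial_n .$$

With $\Psi=\chi_U\,(r-|x_1|-|x_n|/r)$ we have

$$-\sigma\chi_U\rho^{-1}\zeta=r\rho^{-1}\big((\partial_1\Psi)\,\partial_n-(\partial_n\Psi)\,\partial_1\big),$$

so this field is divergence free on $M$. Setting $\alpha=\chi_U\rho^{-1}e^{-c(q)x_1/\delta}$, we obtain

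$$\operatorname{div}(-\sigma\delta\alpha\zeta)=\sigma c(q)\,\alpha .\tag{3.11}$$

Define

$$(s_1,z_1)=\begin{cases}(\alpha/\kappa,\ \kappa\zeta)&\text{in }U\cap\Omega^*,\\[2pt]\big(\alpha\,c(q)/c,\ \zeta\,c/c(q)\big)&\text{in }U\setminus\Omega^*,\end{cases}$$

and $s_1=0$ outside $U$. In model (C) the quotients $c/c(q)$ and $c(q)/c$ are read as $1$. By (3.10) and continuity, for small $r$ there is $s_0\in(0,1)$ such that

$$z_1\in\mathcal B_s\quad\text{a.e. in }U,\text{ for all }s\in[0,s_0].\tag{3.12}$$

Since $s_1z_1=\alpha\zeta$, identity (3.11) says that

$$\int\sigma s_1(cv-\delta z_1\cdot\nabla v)=-\int hv,\qquad h=\chi_{\Omega^*}\Big(c(q)-\frac c\kappa\Big)\alpha .\tag{3.13}$$

In model (C) we have $h=0$. Then $(\epsilon s_1,z_1)$ is a nontrivial ghost for small $\epsilon>0$, and the proof is complete.

In model (S), $h$ is bounded, and $h\ge0$ for small $r$ because $\kappa>1$. By (3.9) we may also assume that $u_*>\sup_Iu_*$ on $U$. It remains to cancel $h$.

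*Step 3: compensation along gradient lines.* Let $\Phi_t$ be the flow of $\delta E$ in $\Omega^*$. Along a trajectory starting in $U\cap\Omega^*$, the value of $u_*$ does not decrease. Such a trajectory could reach $\Gamma$ only at a point of $I$, which is impossible. So it stays in $\Omega^*$ for all $t\ge0$.

Put $k_t(x)=\int_0^tc(\Phi_{t'}x)\,dt'$, and define a nonnegative measure $s_2$ by

$$\int v\,ds_2=\int_0^\infty\!\!\int_{U\cap\Omega^*}h(x)\,e^{-k_t(x)}\,v(\Phi_tx)\,dx\,dt .$$

By (2.1), $\operatorname{div}(\delta E)=-(\delta/\beta_1)(f_1-\gamma_1u_*)\ge-(1-1/\kappa)c$ in $\Omega^*$. Hence the Jacobian of the injective map $\Phi_t$ is at least $e^{-(1-1/\kappa)k_t}$. A change of variables shows that $s_2$ has a density, which vanishes outside $\Omega^*$ and is bounded by

$$\|h\|_\infty\int_0^\infty e^{-t\inf c/\kappa}\,dt<\infty .$$

For smooth $v$ we have

$$e^{-k_t}\,(cv-\delta E\cdot\nabla v)\circ\Phi_t=-\partial_t\big(e^{-k_t}\,v\circ\Phi_t\big),$$

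and therefore

$$\int\sigma s_2(cv-\delta E\cdot\nabla v)=\int hv.\tag{3.14}$$

Now let

$$s=\epsilon(s_1+s_2),\qquad z=\frac{s_1z_1+s_2E}{s_1+s_2}\quad\text{where }s>0,$$

with $\epsilon>0$ so small that $s\le s_0$. The ball $\mathcal B_s$ is convex and contains $E$, so $z\in\mathcal B_s$ by (3.12). Adding (3.13) and (3.14) gives (2.7), first for smooth $v$ and then for all $v\in H^1$. ∎

### 3.4 Optimality of the exponent

**Lemma 3.6.** Let $\Omega^*$ be regular, and put $\Omega_\ell=\{d<-\ell\}\cup\{0<d<\ell\}$. For small $\ell>0$,

$$\mu(\Omega_\ell\triangle\Omega^*)\ge\ell/C,\qquad\mathcal J(\Omega_\ell)\le C\ell^3 .$$

*Proof.* Up to a null set, $\Omega_\ell\triangle\Omega^*$ is the layer $S=\{|d|<\ell\}$. The first bound follows because $E^\pm\ne0$ on $\Gamma$.

Let $t_\ell=(\ell-|d|)_+$, so that $\nabla t_\ell=\sigma\chi_S\nabla d$ and $\|t_\ell\|\le C\ell^{3/2}$. Let $\lambda$ be a smooth extension of $(E^+-E^-)\cdot\nu$. Let $V$ be a smooth extension of $\nabla_\Gamma u_*$ with $V\cdot\nabla d=0$ near $\Gamma$. Put $\tilde u=u_*+\lambda t_\ell$. By (2.2),

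$$\beta_{\Omega_\ell}\nabla\tilde u-aE=\chi_S\big(-\sigma\delta V+O(\ell)\big).$$

We integrate by parts in each half of $S$. No boundary terms occur, since $V$ is tangent to the level sets of $d$. The residual of $\tilde u$ in the equation for $u(\Omega_\ell)$ is thus

$$\int_S\sigma Fv+O(\ell^{3/2})\|v\|_{H^1},\qquad F=c+\delta\operatorname{div}V .$$

The function $F$ is Lipschitz, so

$$\Big|\int_S\sigma Fv\Big|=\Big|\int t_\ell\operatorname{div}(Fv\nabla d)\Big|\le C\ell^{3/2}\|v\|_{H^1}.$$

Hence $\|u(\Omega_\ell)-\tilde u\|_{H^1}\le C\ell^{3/2}$, and the second bound follows. ∎

### 3.5 Proof of Theorem 3.2

By Lemmas 2.4 and 2.5, each of (a) and (b) is equivalent to the absence of nontrivial ghosts. Lemma 3.5 therefore gives (a)⇒(d).

Given a measurable set $\Omega$, apply Lemma 3.4 with $u_d=u(\Omega)$ and $X=X_\Omega$. By Lemma 2.2, $\eta=\mathcal J(\Omega)^{1/2}$, while $m=\mu(\Omega\triangle\Omega^*)$. This proves (d)⇒(c) and (3.2). The implication (c)⇒(a) holds because the density of $\mu$ is positive a.e.

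If $X$ minimises $\mathcal F$, then $\mathcal F(X)\le\mathcal F(X_{\Omega^*})\le C\|u_d-u_*\|$. Also $s\ge\frac12$ on $\{\theta>\frac12\}\triangle\Omega^*$. So Lemma 3.4 gives (3.3).

The sets $\Omega_\ell$ of Lemma 3.6 show that the exponent in (3.2) is optimal. They do the same for (3.3), since $X_{\Omega_\ell}$ minimises $\mathcal F$ for the data $u(\Omega_\ell)$. ∎

## 4 Examples

Throughout this section we work in model (S).

### 4.1 A poorly conducting sea

The experiment of [7] uses $\beta_1=10^4$ and $\beta_2=10^{-3}$. We show that every smooth design becomes stable once $\beta_2$ is small enough. The threshold depends on the design, and we make no claim about the discretised coastline of that experiment.

**Corollary 4.1.** Fix a smooth design $\Omega^*$ and the constants $\gamma_i,f_i$. There is $\beta_0\in(0,1)$ such that, whenever $\beta_2\le\beta_0$ and $\beta_1\ge1$, the design is regular and $\varphi<\varphi_c$ on $\Gamma$. In particular, (3.2) and (3.3) hold.

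*Proof.* In this proof constants do not depend on $\beta_1,\beta_2$. Put

$$v=\frac{u_*-f_2/\gamma_2}{f_1/\gamma_1-f_2/\gamma_2}\in[0,1],\qquad\varepsilon^2=\frac{\beta_2}{\gamma_2}.$$

Then $\varepsilon^2\Delta v=v$ outside $\Omega^*$, and $y=1-v$ solves $\beta_1\Delta y=\gamma_1y$ inside. Let $N=\beta_2\partial_\nu v^+=\beta_1\partial_\nu v^-$ and $B=\|\nabla v\|_{C^{1/2}(\overline{\Omega^*})}$.

The boundary $C^{1,1/2}$ estimate for the Dirichlet problem [8, §8.11], applied outside on balls of radius $\varepsilon$, gives

$$\|N\|_{C^{1/2}(\Gamma)}\le C\varepsilon^{1/2}(1+\varepsilon B).$$

On a component of $\Omega^*$, integrating the equation shows that the mean $\bar y$ of $y$ satisfies $|\bar y|\le C\|N\|_\infty$. The function $y_0=\beta_1(y-\bar y)$ has mean zero and solves

$$-\Delta y_0+(\gamma_1/\beta_1)\,y_0=-\gamma_1\bar y,\qquad\partial_\nu y_0=-N .$$

The energy estimate and the $C^{1,1/2}$ estimate for the Neumann problem [13, Ch. 5] give $\|y_0\|_{C^{1,1/2}}\le C\|N\|_{C^{1/2}}$. For small $\varepsilon$ we can absorb the term containing $B$, and we obtain

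$$\beta_1B+\|1-v\|_{L_\infty(\Omega^*)}\le C\varepsilon^{1/2}.\tag{4.1}$$

Now rescale the exterior by $1/\varepsilon$ around arbitrary points of $\Gamma$. The rescaled functions are locally bounded in $C^{1,1/2}$ up to the boundary. By (4.1), every limit as $\varepsilon\to0$ is a bounded solution of $\Delta V=V$ in a half-space with boundary value $1$. By the maximum principle it equals $e^{-x_n}$.

Hence $\varepsilon\,\partial_\nu v^+\to-1$, uniformly on $\Gamma$ and in $\beta_1\ge1$. For small $\varepsilon$ the design is therefore regular, and

$$2\sqrt{\beta_1\beta_2}\,|\partial_\nu v^+|\ge\sqrt{\gamma_2}>\beta_1B\ge\delta|\nabla_\Gamma v| .$$

This is (3.1) with strict inequality. ∎

### 4.2 Small elliptic islands

On every closed surface, both alternatives of Theorem 3.2 occur for every contrast $\kappa>1$. Let $n=2$ and $q\in M$, and let $\omega\subset T_qM$ be a centred ellipse with semi-axes $t\ge1$ and $1$. As reference design we take the geodesic inclusion $\omega_\varepsilon=\exp_q(\varepsilon\omega)$ of [7].

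**Corollary 4.2.** Let

$$t_*=\frac{2\kappa^{3/2}+\sqrt{4\kappa^3+(\kappa-1)^2}}{(\sqrt\kappa-1)^2}.$$

If $t<t_*$, then (3.2) and (3.3) hold for $\Omega^*=\omega_\varepsilon$, for each sufficiently small $\varepsilon$. If $t>t_*$, then (1.2) is ill posed for each sufficiently small $\varepsilon$. For every contrast, $t_*>27$.

*Proof.* Put $F=f_1-\gamma_1f_2/\gamma_2>0$. We first solve $-\operatorname{div}(\beta_\omega\nabla U)=F\chi_\omega$ in $\mathbf R^2$. Outside $\omega$ we use the conformal coordinates

$$x_1+ix_2=\tfrac{t+1}2e^{\xi+i\vartheta}+\tfrac{t-1}2e^{-\xi-i\vartheta},\qquad\xi\ge0 .$$

With $\lambda=F/(2\beta_1)$, set

$$U=\begin{cases}-\frac\lambda2\big((1-\rho)x_1^2+(1+\rho)x_2^2\big)&\text{in }\omega,\\[2pt]U_0-\kappa\lambda t\big(\xi+\frac\rho2e^{-2\xi}\cos2\vartheta\big)&\text{outside }\omega.\end{cases}$$

At $\xi=0$, the inner trace of $\partial_\xi U$ is $-\lambda t(1-\rho\cos2\vartheta)$, and the outer trace is $\kappa$ times this. So the fluxes match. The values match, for a suitable constant $U_0$, when $(1-\rho)t^2-(1+\rho)=2\kappa t\rho$, that is, when

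$$\rho=\frac{t^2-1}{t^2+1+2\kappa t}\in[0,1).$$

The outer traces satisfy

$$\partial_\xi U+i\,\partial_\vartheta U=-\kappa\lambda t\,(1-\rho e^{2i\vartheta}).$$

Thus $\partial_\nu U<0$ on $\partial\omega$, and the largest angle between the outer gradient and the normal line is $\arcsin\rho$.

Write $k=\sqrt\kappa$, so that $\sin\varphi_c=2k/(1+k^2)$. The difference $\rho-\sin\varphi_c$ has the sign of

$$(k-1)^2t^2-4k^3t-(k+1)^2,$$

which is the sign of $t-t_*$. Also $t_*>4k^3/(k-1)^2\ge27$.

It remains to show that the rescaled gradients of $u_*$ converge to $\nabla U$ on $\partial\omega$. The function $v_\varepsilon=u_*-f_2/\gamma_2$ solves

$$-\operatorname{div}(a\nabla v_\varepsilon)+\gamma_{\omega_\varepsilon}v_\varepsilon=F\chi_{\omega_\varepsilon}.$$

In normal coordinates $y$ at $q$, take a fixed cut-off $\zeta$ equal to $1$ near $0$, and put

$$\tilde v_\varepsilon(y)=\varepsilon^2\zeta(y)\big(U(y/\varepsilon)-\kappa\lambda t\log\varepsilon\big).$$

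Then $|\tilde v_\varepsilon|\le C\varepsilon^2(1+|\log|y||)$ and $|\nabla\tilde v_\varepsilon|\le C\varepsilon^2/|y|$, with $C$ independent of $\varepsilon$. The metric is Euclidean up to $O(|y|^2)$. Hence the residual of $\tilde v_\varepsilon$ is $O(\varepsilon^2)$ in $H^{-1}$, and $\|v_\varepsilon-\tilde v_\varepsilon\|_{H^1}\le C\varepsilon^2$.

Let $U_\varepsilon(x)=\varepsilon^{-2}v_\varepsilon(\varepsilon x)$. By the last estimate, $\nabla(U_\varepsilon-U)$ is uniformly bounded in $L_2$ on discs exhausting the plane, and $\varepsilon^2U_\varepsilon\to0$ in $H^1_{\rm loc}$. In the rescaled metric,

$$-\operatorname{div}(\beta_\omega\nabla U_\varepsilon)=F\chi_\omega-\gamma_\omega\varepsilon^2U_\varepsilon .$$

Every weak limit of $U_\varepsilon-U$, modulo constants, is therefore a solution of $\operatorname{div}(\beta_\omega\nabla V)=0$ with $\nabla V\in L_2(\mathbf R^2)$. Such a solution is constant.

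Transmission regularity [12, 14] bounds $U_\varepsilon$, modulo constants, locally in $H^3$ on each side of $\partial\omega$. Thus the outer traces of $\nabla U_\varepsilon$ converge uniformly to that of $\nabla U$. For small $\varepsilon$ the design is regular, and $\max_\Gamma\varphi\to\arcsin\rho$. Theorem 3.2 completes the proof. ∎

## Conclusion

For regular designs, one angle on the interface decides whether unregularised $L_2$ tracking recovers the material distribution. Strictly below the critical angle, the cost bounds the design error with the optimal exponent $1/3$, whichever algorithm produced the design, and a convex problem achieves the same rate. Above it, there are minimising sequences that converge to a composite.

Three questions remain open. For designs that are not regular we have the formula of Corollary 2.6, but no pointwise criterion. When the critical angle is attained, we do not know whether the exponent $1/5$ is optimal. Finally, our results do not say whether the level set method of [3, 7] drives the cost to zero.
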